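# Second-Order Influence Functions as Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order influence functions are used to build estimators and tests, recently for the Sinkhorn treatment effect, and they are called efficient by analogy with first-order theory. We prove the minimax, convolution and converse theorems that justify this name. Near a distribution where the first derivative of a functional $\Phi$ vanishes, the local minimax excess of mean squared error over the Cramér–Rao bound is asymptotically $\|\ddot\Phi\|^2/(2n^2)$, where $\ddot\Phi$ is the second-order influence function. The constant is infinite if $\ddot\Phi$ does not exist, and locally honest confidence intervals of length $O_P(1/n)$ exist if and only if it does. We also prove a convolution theorem whose optimal law is a Gaussian chaos, and a lower bound away from degeneracy that runs along the Fisher gradient flow of $\Phi$. As an application, we construct an estimator of the Sinkhorn treatment effect that attains the bound under the null with $o_P(n^{-1/4})$ nuisance rates. Honest inference at rate $1/n$ is impossible for counterfactual $f$-divergences, and for the squared Wasserstein distance in dimension four or more.

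## 1 Introduction

Comparing the counterfactual outcome distributions $P_1$ and $P_0$ of a binary treatment is a basic problem in causal inference. The comparison is usually made through a divergence, such as the maximum mean discrepancy (Luedtke & Chung, 2024), an $f$-divergence (Kennedy et al., 2023), or the Sinkhorn treatment effect (STE) of Agarwal & Luedtke (2026). A smooth divergence has zero derivative under the null $P_1=P_0$, so first-order theory says nothing there. The same degeneracy affects measures of dependence, goodness of fit and variable importance (Luedtke et al., 2019; Williamson et al., 2023).

Agarwal & Luedtke (2026) show that the STE has a second-order efficient influence function (EIF) under the null, and use it to build an estimator that converges at rate $1/n$. They note that $f$-divergences appear to have no such function. This raises two questions that concern every degenerate functional. Is an estimator built from the second-order EIF optimal among all estimators? When there is no second-order EIF, is inference harder, or has only one method of construction failed?

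At first order, these questions are answered by the convolution theorem, the local asymptotic minimax theorem (Hájek, 1970; 1972) and the converse of van der Vaart (1991). We know of no counterparts for second-order influence functions. Robins et al. (2008) minimize variance within a class of U-statistics, and van der Vaart (2014) points out that their theory was developed for constructing estimators rather than for efficiency. The classical definitions also fail under degeneracy (Chen & Fang, 2019). Bei & Navjeevan (2026) show that regular estimators do not exist there, and conclude that another notion of efficiency is needed. Classical higher-order efficiency theory refines a nondegenerate normal limit (Pfanzagl, 1985; Hirukawa et al., 2026). Its second-order minimax and admissibility results concern Euclidean parameters or particular smoothness classes (Levit, 1980; Ghosh & Sinha, 1981; Golubev & Levit, 1996).

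We measure an estimator $T_n$ by its *regret* relative to the first-order bound,

$$
\mathrm{Reg}_n(T_n,P)=n^2\Big\{E_P\big(T_n-\Phi(P)\big)^2-\frac{P\dot\Phi_P^2}{n}\Big\},\tag{1}
$$

where $\dot\Phi_P$ is the first-order EIF. When $\dot\Phi_P=0$, this is the whole risk at scale $1/n$. Otherwise it is proportional to the deficiency of Hodges & Lehmann (1970). For unbiased estimators, the inequality of Bhattacharyya (1946) bounds (1) below by $\frac12\|\ddot\Phi_P\|^2$. The difficulty is that a bias of order $1/n$ can lower the regret by a constant, and the usual diffuse priors do not rule this out. For the squared norm of a $k$-variate normal mean, wide centered normal priors give a Bayes regret tending to $-6k$, while the correct bound is $2k$.

We instead spread the prior along the gradient flow of $\Phi$ in the Fisher metric. Over a stretch of the flow of duration $\tau$, bias can lower the average regret by at most $4\pi^2/\tau^2$, whatever the dimension. A degenerate point is a fixed point of the flow, so $\tau$ can be taken arbitrarily large without leaving a local neighborhood.

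**Our Contributions.**

1. We determine the exact local asymptotic minimax regret at degenerate points, over all estimators (Thm. 3.1).
2. We show that a second-order EIF is necessary and sufficient for locally honest inference at rate $1/n$, and that the analogous statement at third order is false (Thm. 3.2, Prop. 3.3).
3. We prove a second-order convolution theorem, with or without degeneracy (Thm. 3.4).
4. We show that the second-order EIF also governs the $n^{-2}$ term of the risk away from degeneracy (Thm. 3.5).
5. We attain the bound for the STE, and identify treatment effect measures for which it is infinite (Sec. 4).

## 2 Background

**Notation.** The observations $Z_1,\dots,Z_n$ are iid in a Polish space. We write $Pf=\int f\,dP$, $\mathbb P_n$ for the empirical measure, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and $\mathbb U_nf=\frac1{n(n-1)}\sum_{i\ne j}f(Z_i,Z_j)$. A self-adjoint operator is identified with its bilinear form. For a symmetric form $K$ and a finite-dimensional subspace $E$ with orthonormal basis $(e_i)$, let $\|K\|_E^2=\sum_{i,j}K(e_i,e_j)^2$. The Hilbert–Schmidt norm is $\|K\|_{\rm HS}=\sup_E\|K\|_E\in[0,\infty]$.

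**Nonparametric Statistical Model.** Fix $P$ and let $H=L^2_0(P)$. Let $H_0\subset H$ be a dense linear space of bounded functions such that, for each $h\in H_0$, the model contains $(1+th)P$ for small $|t|$. With Euclidean data, $H_0$ may consist of smooth functions only. The local alternatives are $P_{n,h}=(1+h/\sqrt n)P$, and $E_{n,h}$ denotes expectation under $P_{n,h}^n$.

**Second-order Efficient Influence Function.** Let $K$ be a bounded self-adjoint operator on $H$. We use two conditions, each required for all $h\in H_0$ as $t\to0$.

- **(Deg)** $\Phi((1+th)P)=\Phi(P)+\frac12t^2\langle h,Kh\rangle+o(t^2)$.
- **(Diff)** $\Phi$ is pathwise differentiable at each $Q=(1+th)P$, and $\dot\Phi_Q-P\dot\Phi_Q=\dot\Phi_P+tKh+o(t)$ in $L^2(P)$.

In both cases $K$ is the Hessian of $\Phi$. Condition (Diff) implies (Deg) when $\dot\Phi_P=0$. A *second-order EIF* is a symmetric degenerate kernel $\ddot\Phi_P\in L^2(P^{\otimes2})$ with $\langle h,Kh\rangle=P^{\otimes2}[\ddot\Phi_P\cdot h\otimes h]$. It exists exactly when $\|K\|_{\rm HS}<\infty$, and then $\|\ddot\Phi_P\|=\|K\|_{\rm HS}$.

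In that case, let $(\lambda_j,e_j)$ be the eigenpairs of $K$ and let $G$ be an isonormal Gaussian process on $H$. Then $\frac n2\mathbb U_n\ddot\Phi_P$ converges weakly to

$$
W=\tfrac12\sum_j\lambda_j\{G(e_j)^2-1\},\qquad EW^2=\tfrac12\|\ddot\Phi_P\|^2.\tag{2}
$$

**Causal Setup.** In Sec. 4, $Z=(X,A,Y)$, where $A\in\{0,1\}$ and $Y$ lies in a closed ball $\mathcal Y\subset\mathbb R^d$. The propensity $e(a\mid x)$ is bounded away from zero. With $m_a(x)$ the law of $Y$ given $A=a$ and $X=x$, the counterfactual distributions are identified as $P_a=\int m_a(x)\,dP_X(x)$.

**Sinkhorn Divergence.** Fix $\varepsilon>0$ and let $c(y,y')=\|y-y'\|^2/2$. The entropic cost $\mathrm{OT}_\varepsilon(\mu,\nu)$ is the infimum of $\pi c+\varepsilon\,\mathrm{KL}(\pi\mid\mu\otimes\nu)$ over couplings $\pi$. The Sinkhorn divergence and the STE are

$$
S_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu),\qquad \mathscr S(P)=S_\varepsilon(P_1,P_0).
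$$

## 3 Second-Order Efficiency Bounds

### 3.1 Minimax Bound Under Degeneracy

Under (Diff) with $\dot\Phi_P=0$, the first-order variance bound at $P_{n,h}$ is $\{\|Kh\|^2+o(1)\}/n^2$. For $\gamma\ge0$ and an estimator sequence $T=(T_n)$, we therefore define

$$
\mathcal R_\gamma(T)=\sup_I\lim_{M\to\infty}\liminf_{n\to\infty}\max_{h\in I}\Big\{E_{n,h}\big[M\wedge n^2(T_n-\Phi(P_{n,h}))^2\big]-(1+\gamma)\|Kh\|^2\Big\},
$$

where $I$ ranges over finite subsets of $H_0$. Thus $\mathcal R_0$ is the local asymptotic maximum of (1). The truncation at $M$ only strengthens a lower bound.

**Theorem 3.1 (Local asymptotic minimax regret).** *Suppose (Deg) holds.*

*(a) Every estimator sequence satisfies $\mathcal R_0(T)\ge\frac12\|K\|_{\rm HS}^2$.*

*(b) If $\ddot\Phi_P$ exists and $T_n=\Phi(P)+\frac12\mathbb U_n\ddot\Phi_P+o_P(1/n)$, then $\mathcal R_\gamma(T)=\frac12\|\ddot\Phi_P\|^2$ for every $\gamma\ge0$.*

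*(c) Suppose $K\neq0$ is positive semidefinite, with finite effective rank $\varrho=\|K\|_{\rm HS}^2/\|K\|_{\rm op}^2$. Then, for every $T$, $\gamma\ge0$ and $x>0$,*

$$
\mathcal R_\gamma(T)\ge\tfrac12\|\ddot\Phi_P\|^2\Big\{1-\gamma(e^{2x}-1)-\frac{8\pi^2}{\varrho x^2}\Big\}.
$$

Parts (a) and (b) give the exact minimax constant, with no unbiasedness or regularity assumption. Part (c) applies to divergences. With $x=\varrho^{-1/3}$, it shows that forgiving any fixed multiple of the first-order variance changes the bound only by a factor $1-O(\varrho^{-1/3})$.

The bound is a minimax statement and does not exclude pointwise gains. For a nonnegative functional, taking the positive part of $T_n$ lowers the risk, but by (a) it cannot lower $\mathcal R_0$ below the bound. The proof is in Appx. C.

### 3.2 Necessity of the Second-order EIF

Call confidence intervals $C_n$ *locally honest* at level $1-\alpha$ if

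$$
\liminf_n P_{n,h}^n\{\Phi(P_{n,h})\in C_n\}\ge1-\alpha\quad\text{for each }h\in H_0.
$$

**Theorem 3.2 (Converse).** *Suppose (Deg) holds and $\alpha\in(0,1)$. The following are equivalent.*

1. *$\Phi$ has a second-order EIF at $P$.*
2. *Some estimator sequence has $\mathcal R_\gamma(T)<\infty$ for some $\gamma\ge0$.*
3. *There are locally honest intervals at level $1-\alpha$ whose length is $O_P(1/n)$ under $P$.*

As in first-order theory, the procedures that establish sufficiency in this generality may depend on $P$. Sec. 4 gives an estimator of the STE that does not. The equivalence does not continue to the next order.

**Proposition 3.3 (Failure at third order).** *Suppose $H$ is infinite-dimensional. There is a bounded symmetric trilinear form $D$ on $H$, with no kernel in $L^2(P^{\otimes3})$, such that $\Phi((1+h)P)=D(h,h,h)$ has locally honest intervals of length $O_P(n^{-3/2})$ at every level.*

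### 3.3 Convolution Theorem

At a degenerate point, the limit law of $n\{T_n-\Phi(P_{n,h})\}$ in general has to depend on $h$, because the first-order term does. We impose regularity on what remains after that term is removed. Call $T_n$ *second-order regular* at $P$, with limit $L$, if for every $h\in H_0$,

$$
n\big\{T_n-\Phi(P_{n,h})-\mathbb P_n\dot\Phi_{P_{n,h}}\big\}\xrightarrow{d}L\quad\text{under }P_{n,h}^n.
$$

**Theorem 3.4 (Second-order convolution).** *Suppose (Diff) holds. A second-order regular estimator exists if and only if $\ddot\Phi_P$ exists. For every such estimator there is a random variable $N$, independent of $G$, such that $L$ is the law of $W+N$. Moreover, $N=0$ if and only if*

$$
T_n=\Phi(P)+\mathbb P_n\dot\Phi_P+\tfrac12\mathbb U_n\ddot\Phi_P+o_P(1/n),\tag{3}
$$

*and every estimator satisfying (3) is second-order regular. If $\dot\Phi_P=0$, then under each $P_{n,h}^n$,*

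$$
n\{T_n-\Phi(P_{n,h})\}\xrightarrow{d}G(Kh)+W+N.
$$

Thus, at every local alternative to a degenerate point, the error of a second-order regular estimator is that of (3) plus independent noise. The proof, in Appx. D, adapts Bickel's characteristic function proof of Hájek's theorem (see Bickel et al., 1993).

### 3.4 Bound Away from Degeneracy

Let $\lambda$ be a finite measure. Let $\mathbb B$ be a separable Banach space that embeds continuously in $L^\infty(\lambda)$ and is dense in $L^2(\lambda)$, such as $C^m$ on a cube. Write $\mathbb B_0=\{w\in\mathbb B:\lambda w=0\}$. Let $\mathcal U$ be a relatively open subset of $\{p\in\mathbb B:\lambda p=1\}$, each of whose members is bounded away from zero.

- **(Smooth)** $\Phi$ is $C^2$ on $\mathcal U$, with $\Phi'(p)[w]=\lambda(\dot\Phi_pw)$, and $p\mapsto p\dot\Phi_p$ is a $C^2$ map from $\mathcal U$ to $\mathbb B_0$.

The Hessian is the form $K_p(g,g')=\Phi''(p)[pg,pg']$ on $\{w/p:w\in\mathbb B_0\}$, which is dense in $L_0^2(p\lambda)$. A *flow line* is a solution in $\mathcal U$ of

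$$
\partial_tp_t=p_t\,\dot\Phi_{p_t}.
$$

A continuous function $v:\mathcal U\to\mathbb R$ is a *regret bound* for $(T_n)$ if

$$
\limsup_n\sup_{p\in\mathcal C}\{\mathrm{Reg}_n(T_n,p)-v(p)\}\le0
$$

whenever $\mathcal C$ is the image of a compact Euclidean box under a $C^2$ map into $\mathcal U$. Uniformity is therefore required only on finite-dimensional submodels.

**Theorem 3.5 (Regret along the gradient flow).** *Suppose (Smooth) holds and $v$ is a regret bound for some estimator sequence. Then, for every flow line $(p_t)_{0\le t\le\tau}$ and every $\psi\in C^1[0,\tau]$ with $\psi(0)=\psi(\tau)=0$,*

$$
\int_0^\tau\tfrac12\|K_{p_t}\|_{\rm HS}^2\,\psi^2\,dt\le\int_0^\tau v(p_t)\,\psi^2\,dt+4\int_0^\tau\psi'^2\,dt.\tag{4}
$$

*Consequently:*

*(a) A second-order EIF exists at almost every time on every flow line, and hence on a dense subset of $\mathcal U$.*

*(b) If a flow line is defined for all $t\in\mathbb R$ and $v\le\frac12\|K\|_{\rm HS}^2$ along it, then equality holds all along it.*

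The proof is in Appx. E. The benchmark in (b) is attained by the familiar bias-corrected estimator of a smooth function of a mean.

**Proposition 3.6 (Attainment).** *Let $\Phi(P)=F(P\xi)$, where $\xi$ is a bounded measurable map into a separable Hilbert space. Suppose $F$ is $C^4$, with bounded derivatives, on an open set containing the closed convex hull of the range of $\xi$. With $\xi_i=\xi(Z_i)$ and $\bar\xi=\mathbb P_n\xi$, let*

$$
T_n=F(\bar\xi)-\frac1{2n(n-1)}\sum_iF''(\bar\xi)[\xi_i-\bar\xi,\xi_i-\bar\xi].
$$

*Then $\mathrm{Reg}_n(T_n,P)=\frac12\|\ddot\Phi_P\|^2+O(n^{-1/2})$, uniformly in $P$.*

Suppose also that the sample space is compact, $\xi$ is continuous, and $\mathcal U$ consists of all positive continuous densities. Then $\partial_t\log p_t$ is bounded, so every flow line exists for all time. By Thm. 3.5(b), no regret bound is everywhere at most $\frac12\|\ddot\Phi\|^2$ and somewhere smaller.

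## 4 Efficient Estimation of STE

### 4.1 One-Step Estimator

Fix an integer $s>d/2$ and let $\mathcal E$ be the dual of the Sobolev space $W^s(\mathcal Y)$. The probability measures on $\mathcal Y$ form a compact convex subset of the Hilbert space $\mathcal E$. Write $\theta=(P_1,P_0)$ and $F=S_\varepsilon$. By Lem. F.1, $F$ is smooth in the norm of $\mathcal E^2$.

Split the sample into a fixed number of folds of equal size, up to rounding. For each observation, estimate $e$ and the conditional laws $m_a$ on the other folds, and form the signed measures

$$
\hat\xi_{i,a}=\frac{1\{A_i=a\}}{\hat e(a\mid X_i)}\{\delta_{Y_i}-\hat m_a(X_i)\}+\hat m_a(X_i),\qquad \hat\xi_i=(\hat\xi_{i,1},\hat\xi_{i,0}).
$$

Their average $\hat\theta$ is the one-step estimator of Luedtke & Chung (2024). Let $\tilde\theta=(\tilde\theta_1,\tilde\theta_0)$ be its projection in $\mathcal E^2$ onto pairs of probability measures, and set

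$$
\widetilde{\mathscr S}=F(\tilde\theta)+F'(\tilde\theta)[\hat\theta-\tilde\theta]+\frac1{2n(n-1)}\sum_{i\ne j}F''(\tilde\theta_1,\tilde\theta_1)[\hat\xi_i-\tilde\theta,\hat\xi_j-\tilde\theta].\tag{5}
$$

Here $F'$ is given by the centered entropic potentials, and $F''$ on the diagonal by the Sinkhorn operator of Lavenant et al. (2024) and Kokot & Luedtke (2025). Estimator (5) modifies that of Agarwal & Luedtke (2026) in two ways. It expands around $\tilde\theta$ instead of the initial estimate, and it includes pairs of observations from different folds.

**Theorem 4.1 (Efficiency).** *Suppose $\hat e$ is bounded below by a positive constant. On each fold, let $\delta_e=\|\hat e(1\mid\cdot)-e(1\mid\cdot)\|_{L^2(P_X)}$ and $\delta_m^2=\sum_aP_X\|\hat m_a-m_a\|_{\mathcal E}^2$. Suppose $\delta_e+\delta_m=o_P(1)$ and $\delta_e\delta_m=o_P(n^{-1/2})$. Then*

$$
\widetilde{\mathscr S}=\mathscr S(P)+\mathbb P_n\dot{\mathscr S}_P+o_P(n^{-1/2}).
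$$

*If $P_1=P_0$, then (Diff) and (Deg) hold and*

$$
\widetilde{\mathscr S}=\tfrac12\mathbb U_n\ddot{\mathscr S}_P+o_P(1/n).
$$

*Hence, under the null, $\widetilde{\mathscr S}$ attains the bounds of Thms. 3.1 and 3.4.*

Nuisance rates of $o_P(n^{-1/4})$ suffice here, whereas the sufficient conditions of Agarwal & Luedtke (2026) use $o_P(n^{-1/3})$.

The pairs from different folds matter. Under the conditions of their Thm. 4.1, their estimator evaluated on a fold of size $n/J$ has limit $JW$ after multiplication by $n$. Its average over $J$ folds therefore has as its limit a sum of $J$ independent copies of $W$. Averaging over folds restores efficiency at first order, but here it leaves a variance $J$ times the bound.

### 4.2 Other Divergences and Fixed Alternatives

**Corollary 4.2 (Divergences under the null).** *Suppose $P_1=P_0$ and the laws $m_a(x)$ have Lebesgue densities on $\mathcal Y$ that are uniformly bounded above and away from zero.*

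*(a) Let $\Phi$ be the $f$-divergence between $P_1$ and $P_0$, where $f$ is $C^2$ near $1$, $f(1)=0$ and $f''(1)>0$. Then every estimator has $\mathcal R_\gamma=\infty$ for all $\gamma$, and no locally honest interval has length $O_P(1/n)$.*

*(b) Let $\Phi=\frac12W_2^2(P_1,P_0)$, where $W_2$ is the Wasserstein distance. A second-order EIF exists if and only if $d\le3$. For $d\ge4$, the conclusions of (a) hold.*

For $d\ge4$, entropic regularization thus permits inference at a rate that no method can achieve for the unregularized cost. The last result shows that the second-order theory of the STE cannot be extended beyond the null.

**Corollary 4.3 (Unbounded regret off the null).** *Let $X$ take values in a cube, let $\mathbb B=C^m$ for any finite $m$, and let $\mathcal U$ be any nonempty open set of strictly positive densities of $(X,A,Y)$. No estimator of the STE has a regret bound on $\mathcal U$. The same holds for the average treatment effect on a coordinate of $Y$.*

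## 5 Conclusion

The second-order EIF has the three properties that give the first-order EIF its name. Its norm is an exact minimax constant, its limit law is a convolution factor for every second-order regular estimator, and its existence is necessary for honest inference at rate $1/n$. Several questions remain. Our regret bounds concern squared error, and other losses may call for a different centering. For the Wasserstein effect with $d\le3$, we have shown that the bound is finite but have not given a feasible estimator attaining it. Finally, Prop. 3.3 shows that a characterization at third order will need a condition weaker than square integrability of a kernel.

# Appendix

## A The Limit Experiment

Write $q(h)=\frac12\langle h,Kh\rangle$. Let $G$ be isonormal on $H$ under a probability measure $\mathbf P$. For $h\in H$, define $d\mathbf P_h=e^{G(h)-\|h\|^2/2}d\mathbf P$, with expectation $\mathbf E_h$. Under $\mathbf P_h$, the process $G_h=G-\langle h,\cdot\rangle$ is isonormal.

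When $K$ is Hilbert–Schmidt, let $W_h$ be (2) with $G_h$ in place of $G$. Expanding the squares gives

$$
W=W_h+G_h(Kh)+q(h)=W_h+G(Kh)-q(h).\tag{6}
$$

**Lemma A.1 (Passage to the limit).** *Let $V_n$ be statistics in a Polish space that are tight under $P^n$ along a subsequence. There are a further subsequence and a pair $(V,G)$ with the following property. For all $h\in H_0$ and $f_1,\dots,f_k\in H$, the vector $(V_n,\mathbb G_nf_1,\dots,\mathbb G_nf_k)$ converges under $P_{n,h}^n$ to the $\mathbf P_h$-law of $(V,G(f_1),\dots,G(f_k))$. If $\ddot\Phi_P$ exists, then $\frac n2\mathbb U_n\ddot\Phi_P$ converges jointly to $W$.*

*Proof.* For $h=0$, apply Prohorov's theorem to $V_n$ together with the values of $\mathbb G_n$ on an orthonormal basis. Extend to all $f\in H$ using $E(\mathbb G_nf)^2=\|f\|^2$.

For the U-statistic, truncate its spectral expansion. Each term satisfies $n\mathbb U_n(e_j\otimes e_j)=(\mathbb G_ne_j)^2-1+o_P(1)$. The tail is controlled by $E(n\mathbb U_nf)^2\le4\|f\|^2$, which holds for symmetric degenerate $f$.

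Finally, $\log(dP_{n,h}^n/dP^n)=\mathbb G_nh-\|h\|^2/2+o_P(1)$. The case of general $h$ follows from Le Cam's third lemma (van der Vaart, 1998, Thm. 6.6). ∎

**Lemma A.2 (Bhattacharyya inequality).** *If $S\in L^2(\mathbf P)$, then $m(h)=\mathbf E_hS$ is smooth on $H$ and*

$$
\mathrm{Var}_hS\ge\|\nabla m(h)\|^2+\tfrac12\|\nabla^2m(h)\|_{\rm HS}^2.
$$

*Proof.* The map $h\mapsto d\mathbf P_h/d\mathbf P$ is smooth into $L^2(\mathbf P)$. Let $N_i$ be the values of $G_h$ on an orthonormal basis. Then $\partial_im=\mathbf E_h[SN_i]$ and $\partial_i\partial_jm=\mathbf E_h[S(N_iN_j-\delta_{ij})]$. Apply Bessel's inequality to the orthonormal system consisting of $1$, the $N_i$, the $(N_i^2-1)/\sqrt2$, and the $N_iN_j$ with $i<j$. ∎

## B A Second-Order van Trees Inequality

The next lemma drives both Thm. 3.1(a) and Thm. 3.5. In both applications, $b$ is the rescaled bias, $u$ and $A$ are its rescaled gradient and Hessian, $t$ is flow time, and $\vartheta$ indexes neighboring flow lines.

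The treatment of the $t$ variable is the classical argument of Hodges & Lehmann (1951), Levit (1980) and Bickel (1981); see also Gill & Levit (1995). Transporting the prior by the flow is in the spirit of Hartigan (1965). The integration in $\vartheta$ shows that the bias cannot cancel the Hessian.

**Lemma B.1 (Averaging along a flow).** *Let $\Theta\subset\mathbb R^k$ be a compact box with $0$ in its interior. For each $(t,\vartheta)\in[0,\tau]\times\Theta$, let $g_i$ and $g_{ij}$ be vectors in an inner product space, and let $K$ be a symmetric form on $E_{t,\vartheta}=\mathrm{span}(g_1,\dots,g_k)$. Suppose that $\langle g_i,g_j\rangle$ and $K(g_i,g_j)$ are continuous, $\|g_{ij}\|$ is bounded, and the $g_i$ are linearly independent at $\vartheta=0$.*

*Then there is a continuous function $a$, with $a(t,0)=\frac12\|K\|_{E_{t,0}}^2$, for which the following holds. Let $\psi\in C^1[0,\tau]$ vanish at both ends. Let $\rho=\chi^2$ be a probability density, with $\chi$ smooth and supported in the interior of $\Theta$. Suppose a number $\kappa>0$, a $C^2$ function $b$, a continuous function $r$, vectors $u$ and symmetric forms $A$ satisfy, with $\partial_i=\partial/\partial\vartheta_i$,*

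$$
\kappa\,\partial_ib=\langle u,g_i\rangle,\qquad\kappa^2\partial_i\partial_jb=A(g_i,g_j)+\kappa\langle u,g_{ij}\rangle,\tag{7}
$$

$$
r\ge b^2+2\partial_tb+\|u\|^2+\tfrac12\|K+A\|_{E_{t,\vartheta}}^2.\tag{8}
$$

*Then*

$$
\iint r\,\psi^2\rho\ge\iint a\,\psi^2\rho-4\int\psi'^2-C\kappa^2,\tag{9}
$$

*where $C<\infty$ does not depend on $\kappa$, $b$, $r$, $u$ or $A$.*

*Proof.* Let $\Gamma(t)$ and $M(t)$ be the matrices $\langle g_i,g_j\rangle$ and $K(g_i,g_j)$ at $\vartheta=0$. Put $c(t)=\Gamma^{-1}M\Gamma^{-1}$ and

$$
a=\sum_{i,j}c_{ij}K(g_i,g_j)-\tfrac12\Big\|\sum_{i,j}c_{ij}\,g_i\otimes g_j\Big\|^2.
$$

This function is continuous, and $a(t,0)=\frac12\mathrm{tr}\{(\Gamma^{-1}M)^2\}=\frac12\|K\|_{E_{t,0}}^2$. The inequality $\frac12\|x\|^2\ge\langle x,y\rangle-\frac12\|y\|^2$ in $E_{t,\vartheta}^{\otimes2}$ gives

$$
\tfrac12\|K+A\|_{E_{t,\vartheta}}^2\ge a+\sum_{i,j}c_{ij}A(g_i,g_j).
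$$

On $\{\rho>0\}$, let $w=\sum_{i,j}c_{ij}(g_{ij}+g_i\,\partial_j\log\rho)$, and let $w=0$ elsewhere. By (7),

$$
\rho\sum_{i,j}c_{ij}A(g_i,g_j)=\kappa^2\sum_{i,j}\partial_j(\rho\,c_{ij}\,\partial_ib)-\kappa\rho\langle u,w\rangle.
$$

We also have $\|u\|^2-\kappa\langle u,w\rangle\ge-\kappa^2\|w\|^2/4$ and

$$
\psi^2(b^2+2\partial_tb)=2\partial_t(\psi^2b)+(\psi b-2\psi')^2-4\psi'^2.\tag{10}
$$

Multiplying (8) by $\psi^2\rho$ therefore yields

$$
r\psi^2\rho\ge a\psi^2\rho-4\psi'^2\rho-\frac{\kappa^2}4\psi^2\rho\|w\|^2+2\partial_t(\psi^2\rho b)+\kappa^2\sum_{i,j}\partial_j(\psi^2\rho\,c_{ij}\,\partial_ib).
$$

The last two terms integrate to zero. Since $|\nabla\rho|^2/\rho=4|\nabla\chi|^2$, the function $\rho\|w\|^2$ is bounded. This proves (9). ∎

We will often take $\psi_\tau(t)=\sqrt{2/\tau}\sin(\pi t/\tau)$, for which $\int\psi_\tau^2=1$ and $4\int\psi_\tau'^2=4\pi^2/\tau^2$.

## C Bounds Under Degeneracy

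### C.1 Proof of Thm. 3.1

**Step 1: Reduce to the limit experiment.** Suppose $r=\mathcal R_\gamma(T)<\infty$. Let $h_1=0,h_2,\dots$ be elements of $H_0$ that are dense in $H$. The truncated risk increases with $M$, so we can choose $n_1<n_2<\cdots$ such that, at $n=n_l$,

$$
E_{n,h_j}\big[l\wedge n^2(T_n-\Phi(P_{n,h_j}))^2\big]\le r+(1+\gamma)\|Kh_j\|^2+1/l\quad\text{for }j\le l.
$$

The case $j=1$ shows that $n\{T_n-\Phi(P)\}$ is tight along this sequence. Let $S$ be its limit from Lem. A.1. By (Deg) and monotone convergence,

$$
\mathbf E_h\{S-q(h)\}^2\le r+(1+\gamma)\|Kh\|^2\tag{11}
$$

for every $h=h_j$. Fatou's lemma extends (11) to all $h\in H$.

Let $B(h)=\mathbf E_hS-q(h)$. By Lem. A.2,

$$
B^2+\|Kh+\nabla B\|^2+\tfrac12\|K+\nabla^2B\|_{\rm HS}^2\le r+(1+\gamma)\|Kh\|^2.\tag{12}
$$

**Step 2: Prove (a).** Take $\gamma=0$ and any orthonormal basis $(f_i)$ of $H$. Set

$$
h(t,\vartheta)=\kappa^{-1}e^{tK}\sum_{i\le k}\vartheta_if_i,\qquad b=B(h),\quad u=\nabla B(h),\quad A=\nabla^2B(h).
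$$

Then (7) holds with $g_i=e^{tK}f_i$ and $g_{ij}=0$. Since $\partial_tb=\langle\nabla B,Kh\rangle$, inequality (12) implies (8).

In (9), let $\kappa\to0$ and then let $\rho$ concentrate at $0$. This gives

$$
r\ge\int_0^\tau\tfrac12\|K\|_{E_{t,0}}^2\,\psi_\tau^2\,dt-\frac{4\pi^2}{\tau^2}.
$$

The operator $e^{tK}$ is invertible, so the spaces $E_{t,0}$ increase with $k$ to a dense subspace of $H$. By monotone convergence, $r\ge\frac12\|K\|_{\rm HS}^2-4\pi^2/\tau^2$. Now let $\tau\to\infty$.

**Step 3: Prove (b).** By Lem. A.1, contiguity and (6), the scaled error converges under $P_{n,h}^n$ to $W_h+G_h(Kh)$ under $\mathbf P_h$. The two terms are orthogonal, so the second moment is $\frac12\|\ddot\Phi_P\|^2+\|Kh\|^2$. The claim follows.

**Step 4: Prove (c).** Let $(\lambda_j,e_j)$ be the eigenpairs of $K$, and let $N_j$ be independent standard normal variables. Define the random direction

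$$
h_t=\sum_{j\le k}s_j(t)N_je_j,\qquad s_j(t)^2=\tfrac12(e^{2\lambda_jt}-1),
$$

and put $\beta(t)=EB(h_t)$. By (12), $B$ and its first two derivatives grow at most linearly. Since $(s_j^2)'=\lambda_j(2s_j^2+1)$, the heat equation and Gaussian integration by parts give

$$
\beta'(t)=\tfrac12\sum_{j\le k}\lambda_j(2s_j^2+1)E\,\partial_j^2B(h_t)=E\Big[\langle Kh_t,\nabla B(h_t)\rangle+\tfrac12\sum_{j\le k}\lambda_j\partial_j^2B(h_t)\Big].
$$

In (12), use $\frac12\|K+\nabla^2B\|_{\rm HS}^2\ge\sum_{j\le k}(\frac12\lambda_j^2+\lambda_j\partial_j^2B)$ and take expectations. For $t\le\tau$, Jensen's inequality then yields

$$
\beta^2+2\beta'+\tfrac12\sum_{j\le k}\lambda_j^2\le r+\gamma E\|Kh_t\|^2\le r+\frac\gamma2\big(e^{2\tau\|K\|_{\rm op}}-1\big)\|K\|_{\rm HS}^2.
$$

Integrate against $\psi_\tau^2$ using (10), let $k\to\infty$, and take $\tau=x/\|K\|_{\rm op}$. ∎

### C.2 Proof of Thm. 3.2

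**Step 1: Sufficiency.** Statement 1 implies statement 2 by Thm. 3.1(b). For statement 3, let

$$
T_n=\Phi(P)+\tfrac12\mathbb U_n\ddot\Phi_P,\qquad\hat s_n=\Big\|n^{-1/2}\sum_i\ddot\Phi_P(Z_i,\cdot)\Big\|_{L^2(P)},\qquad c=\sqrt{2/\alpha}.
$$

Under $P_{n,h}^n$, the vector inside the norm has mean $Kh$ and total variance at most $(1+o(1))\|K\|_{\rm HS}^2$. By Chebyshev's inequality and Step 3 of Appx. C.1, each of the events

$$
\|Kh\|\le\hat s_n+c\|K\|_{\rm HS},\qquad n|T_n-\Phi(P_{n,h})|<1+c(\|K\|_{\rm HS}+\|Kh\|)
$$

has probability at least $1-\alpha/2-o(1)$. Hence $T_n\pm n^{-1}\{1+c\hat s_n+c(1+c)\|K\|_{\rm HS}\}$ is locally honest and has length $O_P(1/n)$.

**Step 2: A common consequence of statements 2 and 3.** Let $H_+$ and $H_-$ be the spectral subspaces of $K$ for $(0,\infty)$ and $(-\infty,0)$. We claim that either statement gives a finite random variable $V$ and a constant $c_0>0$ such that

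$$
\mathbf P_h\{V\ge|q(h)|/2\}\ge c_0\quad\text{for all }h\in H_+\cup H_-\text{ with }|q(h)|\text{ large enough}.\tag{13}
$$

Under statement 2, take $V=|S|$ in (11). On $H_\pm$ we have $\|Kh\|^2\le2\|K\|_{\rm op}|q(h)|$, so (13) follows from Chebyshev's inequality.

Under statement 3, let $d_n$ be $n$ times the distance from $\Phi(P)$ to $C_n$, and let $\ell_n$ be $n$ times the length of $C_n$. Lem. A.1 gives a limit $(d,\ell)$ in $[0,\infty]^2$, with $\ell<\infty$ almost surely. Coverage implies

$$
d_n\le n|\Phi(P_{n,h})-\Phi(P)|\le d_n+\ell_n.
$$

The portmanteau theorem therefore gives $\mathbf P_h\{d\le|q(h)|\le d+\ell\}\ge1-\alpha$ for $h\in H_0$. Let $V=d+\ell$ when $d<\infty$, and $V=0$ otherwise. Since $q$ is continuous and $h\mapsto\mathbf P_h$ is continuous in total variation, (13) holds with $c_0=1-\alpha$.

**Step 3: Necessity.** Suppose $K$ is not Hilbert–Schmidt. After changing its sign if needed, $H_+$ contains finite-dimensional subspaces $E$ with $\Lambda=\|K\|_E$ arbitrarily large. Diagonalize the form $K$ on $E$, with eigenpairs $(\lambda_j,e_j)$.

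We use the random sign prior of Ingster (see Ingster & Suslina, 2003), namely $h=\sum_j\sigma_j(\lambda_j/\Lambda)^{1/2}e_j$ with independent uniform signs $\sigma_j$. Then $q(h)=\Lambda/2$. The likelihood ratio of the mixture with respect to $\mathbf P$ has second moment $\prod_j\cosh(\lambda_j/\Lambda)\le e^{1/2}$. By (13) and the Cauchy–Schwarz inequality,

$$
c_0^2\le e^{1/2}\,\mathbf P(V\ge\Lambda/4).
$$

This is impossible for large $\Lambda$. ∎

### C.3 Proof of Prop. 3.3

A symmetric three-tensor on $\mathbb R^k$ with independent random signs, up to symmetry, has Hilbert–Schmidt norm $k^{3/2}$. Its value at three fixed unit vectors is a Rademacher sum of variance at most $6$. Hoeffding's inequality and a union bound over a $1/6$-net show that its operator norm is $O(\sqrt k)$ with positive probability. Rescaling gives symmetric forms $D_k$ with operator norm at most $1$ and $\|D_k\|_{\rm HS}\ge ck$.

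Choose mutually orthogonal subspaces of $H$ of dimensions $k=2,4,8,\dots$, and let $h_k$ be the projections of $h$ onto them. Define

$$
\Psi((1+h)P)=\sum_kk^{-3/5}\|h_k\|^2,\qquad D(h,h,h)=\sum_kk^{-9/10}D_k(h_k,h_k,h_k).
$$

The Hessian of $\Psi$ is Hilbert–Schmidt because $\sum_kk^{-1/5}<\infty$ over dyadic $k$. In contrast, $\|D\|_{\rm HS}^2\ge c^2\sum_kk^{1/5}=\infty$. Also $|\Phi|\le\Psi^{3/2}$.

Let $u_n$ be the positive part of the upper endpoint of the interval for $\Psi$ from Appx. C.2. Then $u_n=O_P(1/n)$, and $[-u_n^{3/2},u_n^{3/2}]$ is the required interval. ∎

## D Convolution Theorem

*Proof of Thm. 3.4.*

**Step 1: Expand the centering.** For $Q=(1+th)P$, pathwise differentiability gives $\frac d{dt}\Phi(Q)=P(h\dot\Phi_Q)$. Integrating and using (Diff),

$$
\Phi(Q)=\Phi(P)+t\langle h,\dot\Phi_P\rangle+t^2q(h)+o(t^2).
$$

Since $Q\dot\Phi_Q=0$, we also have

$$
P\dot\Phi_Q=-tP(h\dot\Phi_Q)=-t\langle h,\dot\Phi_P\rangle-2t^2q(h)+o(t^2).
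$$

Let $S_n=n\{T_n-\Phi(P)-\mathbb P_n\dot\Phi_P\}$. With $t=n^{-1/2}$, these two expansions and (Diff) give

$$
n\{T_n-\Phi(P_{n,h})-\mathbb P_n\dot\Phi_{P_{n,h}}\}=S_n-\mathbb G_n(Kh)+q(h)+o_P(1).\tag{14}
$$

If (3) holds, then by Lem. A.1 and (6) the limit of (14) is the $\mathbf P_h$-law of $W_h$. So (3) implies second-order regularity, with $L$ the law of $W$. In particular, a regular estimator exists when $\ddot\Phi_P$ does.

**Step 2: Continue analytically.** Now let $T_n$ be second-order regular, and let $(S,G)$ be a subsequential limit of $(S_n,\mathbb G_n)$. Write $\hat L$ for the characteristic function of $L$, and put $A_s=I-isK$ for real $s$. Extend $G$ linearly, and the inner product bilinearly, to the complexification of $H$. By (14) and Lem. A.1,

$$
\mathbf E\big[e^{isS}e^{G(A_sh)}\big]=\hat L(s)\exp\big(\tfrac12\langle h,A_sh\rangle\big),\qquad h\in H_0.
$$

Continuity extends this identity to $H$. Both sides are entire along complex lines, so it also holds for complex $h$. Because $K$ is self-adjoint, $A_s$ is invertible. Taking $h=A_s^{-1}w$ gives

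$$
\mathbf E_we^{isS}=\hat L(s)\exp\big(\tfrac12\langle w,(A_s^{-1}-I)w\rangle\big),\qquad w\in H.\tag{15}
$$

**Step 3: Show that $\ddot\Phi_P$ exists.** Apply Lem. A.2 to $\cos(sS)$ and $\sin(sS)$. It shows that the Hessian of (15) at $w=0$ is Hilbert–Schmidt. That Hessian is

$$
\hat L(s)(A_s^{-1}-I)=is\hat L(s)KA_s^{-1}.
$$

Choosing $s\ne0$ with $\hat L(s)\ne0$ shows that $K$ is Hilbert–Schmidt.

**Step 4: Factor the limit.** By Step 1, identity (15) also holds with $S$ replaced by $W$ and $\hat L$ replaced by

$$
\omega(s)=\mathbf Ee^{isW}=\prod_j(1-is\lambda_j)^{-1/2}e^{-is\lambda_j/2}.
$$

This function has no real zeros, since $\sum_j\lambda_j^2<\infty$. The variables $e^{G(w)}$ span a dense subspace of $L^2(\sigma(G))$, so comparing the two identities gives

$$
\mathbf E\big[e^{is(S-W)}\mid G\big]=\hat L(s)/\omega(s).
$$

Thus $N=S-W$ is independent of $G$, and its law does not depend on the subsequence. It follows that $S_n-\frac n2\mathbb U_n\ddot\Phi_P\xrightarrow dN$, so $N=0$ is equivalent to (3).

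Finally, suppose $\dot\Phi_P=0$. The scaled error at $P_{n,h}$ converges to $S-q(h)=W_h+G_h(Kh)+N$ under $\mathbf P_h$. The density of $\mathbf P_h$ depends only on $G$, so $N$ keeps its law and remains independent of $G$. ∎

## E Bounds Away from Degeneracy

### E.1 Proof of Thm. 3.5

**Step 1: Build a submodel.** Choose linearly independent $w_1,w_2,\dots$ with dense span in $\mathbb B_0$. Let $p(t,\vartheta)$ be the flow line started at $p_0+\sum_{i\le k}\vartheta_iw_i$.

The flow of a $C^2$ vector field on a Banach space has an open domain, is $C^2$, and acts by local diffeomorphisms (Lang, 1993, Ch. XIV). Hence $p$ is defined and $C^2$ on $[0,\tau]\times\Theta$ for a small box $\Theta$. Moreover, $\partial_ip(t,0)=J_tw_i$, where $J_t$ is an isomorphism of $\mathbb B_0$. Set $g_i=\partial_ip/p$ and $g_{ij}=\partial_i\partial_jp/p$, viewed in $L_0^2(p\lambda)$.

**Step 2: Bound the regret at a fixed sample size.** For large $n$, the estimator is square integrable on this submodel. We may take it to be symmetric, since symmetrization does not increase the risk. Its mean $m(p)=E_pT_n$ is a continuous polynomial on $\mathbb B$.

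Let $T^{(1)}$ and $T^{(2)}$ be the first two kernels of the Hoeffding decomposition of $T_n$ at $p$. Expanding the product $\prod_i\{1+g(Z_i)\}$ shows that $m$ has gradient $nT^{(1)}$ and Hessian $n(n-1)T^{(2)}$ in score coordinates. Orthogonality of the decomposition gives

$$
\mathrm{Var}_pT_n\ge n\|T^{(1)}\|^2+\binom n2\|T^{(2)}\|^2\ge\frac{\|\nabla m\|^2}n+\frac{\|\nabla^2m\|_{\rm HS}^2}{2n^2}.
$$

With $B=m-\Phi$, it follows that

$$
\mathrm{Reg}_n(T_n,p)\ge n^2B^2+2n\langle\dot\Phi_p,\nabla B\rangle+n\|\nabla B\|^2+\tfrac12\|K_p+\nabla^2B\|_{\rm HS}^2.
$$

**Step 3: Average.** Put $\kappa=n^{-1/2}$, $b=nB$, $u=\sqrt n\,\nabla B$ and $A=\nabla^2B$, all evaluated at $p(t,\vartheta)$. The chain rule gives (7), and the flow equation gives $\partial_tb=n\langle\dot\Phi_p,\nabla B\rangle$. So (8) holds with $r=v(p(t,\vartheta))+\eta_n$, for constants $\eta_n\to0$.

In (9), let $n\to\infty$ and then let $\rho$ concentrate at $0$. This proves (4) with $\|K_{p_t}\|_{E_{t,0}}$ in place of $\|K_{p_t}\|_{\rm HS}$.

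The span of the $J_tw_i$ is dense in $\mathbb B_0$. Both $\Phi''(p_t)$ and the inner product of scores are continuous in the norm of $\mathbb B$. Therefore $\|K_{p_t}\|_{E_{t,0}}$ increases to $\|K_{p_t}\|_{\rm HS}$ as $k$ grows, and (4) follows by monotone convergence.

**Step 4: Deduce (a) and (b).** The right side of (4) is finite, and a flow line starts at every point of $\mathcal U$. This proves (a).

For (b), shift time and take $\psi(t)=\psi_1(t/R)$, where $\psi_1$ is smooth, compactly supported, and equal to $1$ on $[-1,1]$. Then $\int\psi'^2=O(1/R)$. Letting $R\to\infty$ shows that the nonnegative function $\frac12\|K_{p_t}\|_{\rm HS}^2-v(p_t)$ has integral zero. This function is lower semicontinuous, because the Hilbert–Schmidt norm is a supremum of continuous functions of $t$. It therefore vanishes everywhere. ∎

### E.2 Proof of Prop. 3.6

Let $\eta_i=\xi_i-P\xi$, with average $\bar\eta$, and let $F_j$ be the $j$th derivative of $F$ at $P\xi$. Then $\dot\Phi_P(Z_i)=F_1[\eta_i]$ and $\ddot\Phi_P(Z_i,Z_j)=F_2[\eta_i,\eta_j]$. With $\hat\Sigma=(n-1)^{-1}\sum_i(\eta_i-\bar\eta)^{\otimes2}$, Taylor's formula gives

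$$
T_n-\Phi(P)=F_1[\bar\eta]+\tfrac12F_2\big[\bar\eta^{\otimes2}-\hat\Sigma/n\big]+\tfrac16F_3\big[\bar\eta^{\otimes3}-3\bar\eta\otimes\hat\Sigma/n\big]+O\big(\|\bar\eta\|^4+\|\bar\eta\|^2/n\big).
$$

Direct expansion shows that

$$
\bar\eta^{\otimes2}-\frac{\hat\Sigma}n=\frac1{n(n-1)}\sum_{i\ne j}\eta_i\otimes\eta_j.\tag{16}
$$

It also shows that the cubic term equals $(6n^3)^{-1}\sum F_3[\eta_i,\eta_j,\eta_l]+O(n^{-2}+\|\bar\eta\|^3/n)$, where the sum is over distinct indices.

Since $E\|\bar\eta\|^8=O(n^{-4})$, all remainders are $O(n^{-2})$ in $L^2$. The three leading terms are centered and orthogonal. Their variances are $P\dot\Phi_P^2/n$, $\|\ddot\Phi_P\|^2/\{2n(n-1)\}$ and $O(n^{-3})$. Their cross term with the remainder is $O(n^{-5/2})$, uniformly in $P$. ∎

## F Distributional Treatment Effects

### F.1 Smoothness of the Sinkhorn divergence

The next lemma is an implicit function argument of the kind used by Carlier & Laborde (2020) and Goldfeld et al. (2024). We include it because we need Fréchet smoothness in $\mathcal E$.

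**Lemma F.1 (Smooth extension).** *Near every pair of probability measures, $S_\varepsilon$ extends to a $C^\infty$ function on the pairs in $\mathcal E^2$ whose components have mass one. For every $m$, the entropic potentials, modulo constants, are $C^\infty$ functions of the pair with values in $C^m(\mathcal Y)$.*

*Proof.* Fix $y_0\in\mathcal Y$. For $\nu\in\mathcal E$ and $g\in W^s$, define

$$
\Pi(\nu,g)(y)=\nu\big(e^{\{g-c(y,\cdot)\}/\varepsilon}\big),\qquad\Gamma(\nu,g)=-\varepsilon\log\Pi(\nu,g)+\varepsilon\log\Pi(\nu,g)(y_0).
$$

The space $W^s$ is a Banach algebra, and $y\mapsto e^{-c(y,\cdot)/\varepsilon}$ is smooth into $W^s$. Hence $\Pi$ is smooth into every $C^m(\mathcal Y)$. So is $\Gamma$, near any $(\nu,g)$ with $\nu$ a probability measure.

Potentials normalized to vanish at $y_0$ solve

$$
f-\Gamma(\nu,g)=0,\qquad g-\Gamma(\mu,f)=0.
$$

At probability measures, the derivative of this system in $(f,g)$ is the identity plus a compact operator. An element $(u,u')$ of its kernel makes $u+Mu'$ and $u'+M'u$ constant, where $M$ and $M'$ are Markov operators whose densities with respect to $\nu$ and $\mu$ are bounded below. Such operators strictly contract oscillation, so $u=u'=0$. The Fredholm alternative and the implicit function theorem now give a smooth local solution.

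Let $c_1=\varepsilon\log\Pi(\nu,g)(y_0)$ and $c_2=\varepsilon\log\Pi(\mu,f)(y_0)$. At probability measures, integrating $e^{(f\oplus g-c)/\varepsilon}$ in the two orders shows that $c_1=c_2$. Thus $(f-c_1,g)$ solves the Schrödinger system, and $\mathrm{OT}_\varepsilon(\mu,\nu)=\mu f+\nu g-c_1$. This expression is smooth. ∎

We also use the following facts from Feydy et al. (2019). The divergence $F=S_\varepsilon$ is convex in each argument and positive off the diagonal. Its derivative is $F'(\mu,\nu)[\gamma_1,\gamma_0]=\gamma_1\upsilon_1+\gamma_0\upsilon_0$, where the centered potentials $\upsilon_a$ are constant when $\mu=\nu$.

### F.2 Proof of Thm. 4.1

**Step 1: Identify the influence functions.** Let $\xi_P(Z_i)$ be $\hat\xi_i$ computed with the true nuisances, and let $\phi_P=\xi_P-\theta$. This is the EIF of $\theta$, so the derivative of $\theta$ along $(1+th)P$ is $P(h\phi_P)$ (Luedtke & Chung, 2024). By the chain rule, $\dot{\mathscr S}_P=F'(\theta)[\phi_P]$.

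Under the null, $F'(\theta)=0$. Also $\phi_{(1+th)P}\to\phi_P$ uniformly as $t\to0$. Hence (Diff) and (Deg) hold, with

$$
\ddot{\mathscr S}_P(z,z')=F''(\theta)[\phi_P(z),\phi_P(z')].
$$

This is the second-order EIF found by Agarwal & Luedtke (2026).

**Step 2: Control the nuisances.** Conditionally on the training folds, $\hat\xi_i-\xi_P(Z_i)$ has second moment $O(\delta_e^2+\delta_m^2)$. The components of its mean are $P_X[(e/\hat e-1)(m_a-\hat m_a)]$, which have norm $O(\delta_e\delta_m)$. Conditional Chebyshev and Markov inequalities give

$$
\hat\theta-\theta=\mathbb P_n\phi_P+o_P(n^{-1/2}),\qquad\frac1n\sum_i\|\hat\xi_i-\xi_P(Z_i)\|^2=o_P(1).\tag{17}
$$

Put $w=\hat\theta-\theta$ and $u=\tilde\theta-\theta$. Projection onto a closed convex set is a contraction, so $\|u\|\le\|w\|=O_P(n^{-1/2})$.

**Step 3: Expand the estimator.** Write $\hat F''=F''(\tilde\theta_1,\tilde\theta_1)$. By the algebraic identity (16), the last term of (5) is

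$$
\tfrac12\hat F''[w-u,w-u]-\frac1{2n(n-1)}\sum_i\hat F''[\hat\xi_i-\hat\theta,\hat\xi_i-\hat\theta]=O_P(1/n).
$$

The first two terms of (5) sum to $F(\theta)+F'(\theta)[w]+O_P(1/n)$. Together with (17), this proves the first claim.

Under the null, write $F''=F''(\theta)$. Then $\hat F''\to F''$ in operator norm, in probability, and

$$
F(\tilde\theta)=\tfrac12F''[u,u]+o_P(1/n),\qquad F'(\tilde\theta)[w-u]=F''[u,w-u]+o_P(1/n).
$$

Adding the three terms of (5) and using (17) gives

$$
\widetilde{\mathscr S}=\tfrac12F''[\mathbb P_n\phi_P,\mathbb P_n\phi_P]-\frac1{2n}\mathbb P_nF''[\phi_P,\phi_P]+o_P(1/n)=\tfrac12\mathbb U_n\ddot{\mathscr S}_P+o_P(1/n).\qquad∎
$$

### F.3 Proof of Cor. 4.2

Let $\mu=P_1=P_0$. Along $(1+th)P$, the counterfactual laws $P_{a,t}$ have $\mu$-densities $1+tu_a+O(t^2)$, uniformly, with $u_a$ bounded. Define $\mathcal Lh=u_1-u_0$.

The adjoint $\mathcal L^*g$ is the EIF of the average treatment effect on $g(Y)$. For $g\in L_0^2(\mu)$,

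$$
\|\mathcal L^*g\|^2=\sum_aE\,\frac{\mathrm{Var}\{g(Y)\mid A=a,X\}}{e(a\mid X)}+\mathrm{Var}\{m_1(X)g-m_0(X)g\}\asymp\|g\|_{L^2(\mu)}^2,
$$

by positivity and the density bounds. So $\mathcal L$ is bounded and $\mathcal L^*$ has a bounded left inverse. Consequently, for a bounded operator $D$ on $L_0^2(\mu)$, the operator $K=\mathcal L^*D\mathcal L$ is Hilbert–Schmidt if and only if $D$ is.

For (a), Taylor expansion gives (Deg) with $D=f''(1)I$, which is not Hilbert–Schmidt. Apply Thm. 3.2.

For (b), let $D$ be the inverse of the $\mu$-weighted Neumann Laplacian, so that

$$
\tfrac12\langle u,Du\rangle=\sup_{\zeta\text{ smooth}}\big\{\mu(\zeta u)-\tfrac12\mu|\nabla\zeta|^2\big\}.
$$

Condition (Deg) is then the standard linearization of $W_2$ (Otto & Villani, 2000; Peyre, 2018). For the lower bound, use Kantorovich duality with the potential $t\zeta$ and the uniform estimate

$$
\inf_{y'}\{t\zeta(y')+c(y,y')\}\ge t\zeta(y)-\tfrac12t^2|\nabla\zeta(y)|^2-O(|t|^3).
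$$

For the upper bound, use the Benamou–Brenier formula along the segment from $P_{0,t}$ to $P_{1,t}$, on which all $\mu$-densities are $1+O(t)$.

By the density bounds, the min–max principle and Weyl's law, the eigenvalues of $D$ are of order $j^{-2/d}$. They are square summable exactly when $d\le3$. Apply Thm. 3.2. ∎

### F.4 Proof of Cor. 4.3

The map $p\mapsto p\dot{\mathscr S}_p$ is built from integrals, products, reciprocals of positive functions, and the entropic potentials. Hence (Smooth) holds in $C^m$ by Lem. F.1. The densities with $P_1\ne P_0$ form an open dense set. By Thm. 3.5(a), it suffices to show that the Hessian is not Hilbert–Schmidt at any such density.

Convexity gives $(P_1-P_0)\upsilon_1\ge\mathscr S(P)>0$, so $\upsilon_1$ is not constant. Therefore $\sigma^2(x)=\mathrm{Var}\{\upsilon_1(Y)\mid A=1,X=x\}$ is positive. Write $e=e(1\mid x)$. For smooth functions $u$ and $w$ of $x$, consider the scores

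$$
h_u=u(x)(a-e),\qquad h'_w=a\,w(x)\{\upsilon_1(y)-m_1(x)\upsilon_1\}.
$$

Under $(1+sh_u+th'_w)P$, the laws $P_X$ and $m_0(x)$ are unchanged. The law $m_1(x)$ is multiplied by

$$
1+\frac{t\,w(x)\{\upsilon_1(y)-m_1(x)\upsilon_1\}}{1+s\,u(x)(1-e)}.
$$

At $t=0$, the pair $(P_1,P_0)$ does not depend on $s$. Hence

$$
\partial_t\mathscr S\big|_{t=0}=P_X\Big[\frac{w\sigma^2}{1+su(1-e)}\Big],\qquad K_p(h_u,h'_w)=-P_X\big[uw(1-e)\sigma^2\big].
$$

The maps $u\mapsto h_u$ and $w\mapsto h'_w$ are bounded in $L^2$. If $K_p$ were Hilbert–Schmidt, multiplication by the positive function $(1-e)\sigma^2$ would therefore be Hilbert–Schmidt on $L^2(P_X)$. This is false because $P_X$ has no atoms.

For the average treatment effect, the same calculation applies at every density, with $\upsilon_1$ replaced by the chosen coordinate of $y$. ∎
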